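\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bpsi}{\boldsymbol\psi}

\begin{document}
\title{What Network-Adjusted Covariates Reveal about Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network-adjusted covariates use a network $A$ with covariates $X$ only through the degrees and the neighbourhood sums $AX$. We ask how much community information survives this reduction, for any estimator. We study undirected degree-corrected blockmodels whose degree scale $d$ lies between a multiple of $\log n$ and $n^{o(1)}$. The covariates consist of an informative, possibly mis-specified part with $n^{o(1)}$ possible values, and $p$ independent fair signs. Our main theorem applies to any subnetwork in which every set of nodes meets more than $p\log d/(2\log n)$ expected edges per node, by a margin of order $d$. There the sums are within Kullback--Leibler divergence $n^{1-c}$ of sums drawn independently, with no network behind them. When the parameters are known and any remaining nodes have vanishing degree, this yields the optimal clustering error, and a node-by-node rule attains it. For equal expected degrees $\bar d\asymp d$ the result holds up to $p=\bar d\log n/\log\bar d$, and the constant is sharp. At this point the optimal error with pure-noise covariates jumps from that of guessing to that available from the whole network. Our estimator beyond the threshold is not computationally efficient.
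\end{abstract}

\section{Introduction}

Many data sets describe $n$ subjects twice: through a network with symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$, and through covariates $X=(x_1,\dots,x_n)'$. Community detection uses both to estimate a hidden label $\ell(i)$ for each subject. The task is hardest in multiscale networks, where some communities are well connected and others consist of nearly isolated nodes.

For such networks, Hu and Wang (2023) proposed clustering the network-adjusted covariates
\[
y_i=\alpha_ix_i+\sum\nolimits_jA_{ij}x_j,
\]
where $\alpha_i$ is computed from the degrees. They proved strong consistency, apart from mis-specified sparse nodes, when the covariate means have full rank. For uninformative covariates they brought back the full matrix $A$.

Their method sees only $X$, $AX$ and the degrees. We call these the \emph{aggregated data}. They are also the input to one graph convolution, and they are what a survey collects when it asks people how many of their contacts have each trait. This paper asks how well \emph{any} estimator can do with them. The answer depends on a comparison between the number of edges and the amount of information that the sums can hold.

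\begin{definition}\label{def:sat}
Consider $p$ binary covariates and edge probabilities $\Omega_{ij}\le d/n$. Put
\[
\kappa=\frac{p\log d}{2\log n},\qquad e(B)=\sum_{i<j;\ i,j\in B}\Omega_{ij}.
\]
We call $\kappa$ the \emph{capacity} of these covariates. A nonempty node set $\cD$ is \emph{$\delta$-saturated} if
\[
e(\cD)-e(\cD\setminus B)\ge(\kappa+\delta d)|B|\qquad\text{for all }B\subset\cD.
\]
\end{definition}

A sum of about $d$ signs has entropy about $\frac12\log d$, and an edge costs about $\log n$. So $\kappa$ is the number of edges that the sums at one node could describe.

When the whole network is observed, the use of covariates is well understood. Binkiewicz et al.\ (2017) analysed a spectral method. Deshpande et al.\ (2018) and Lu and Sen (2020) found the weak recovery threshold for Gaussian covariates, and Abbe et al.\ (2022) found the exact recovery threshold.

Less is known about aggregated data. Breza et al.\ (2019) showed that neighbour counts can consistently estimate a latent space model, and Tseng (2026) studied link probabilities for disjoint trait groups. Closest to our question, Davison and Ward (2026) studied identifiability and spectral recovery of communities from counts of neighbours in query groups. They also gave a Chernoff--Hellinger lower bound for independent count vectors. Further lower bounds for that problem appear in arXiv:2612.10942.

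Two difficulties arise with many covariates. First, each edge enters two sums, and once $p\gg\log n$ every node has its own covariate vector. An estimator can therefore compare the sums of different nodes and search for the edges that explain them. Second, counting entropy is too coarse to rule this out. The network has entropy of order $nd\log n$, whereas the labels have entropy $O(n)$. Almost all edges could be lost while every label survives.

We show that on a saturated set such comparisons reveal almost nothing. We assume that $c_0\log n\le d\le n^{o(1)}$, and that each covariate vector has an informative part with $n^{o(1)}$ possible values, followed by $p$ independent fair signs. Theorem \ref{thm:dec} states that the sums are within divergence $n^{1-c}$ of independent ones. Near-independence is classical for the degrees themselves (McKay and Wormald, 1997). To our knowledge, no such result was available for a number of covariates comparable to that needed to encode the network.

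Theorem \ref{thm:risk} deduces the optimal clustering error when the parameters are known and the nodes outside the saturated set have vanishing degree. The optimal rule looks at one node at a time. In the symmetric two-community model it is the sign of a network-adjusted covariate with an explicit weight. These two theorems are the main contribution. Theorem \ref{thm:sharp} complements them by showing that, for equal expected degrees, their range of $p$ cannot be extended.

\section{Methodology}

\subsection{Notations and background}

There are $K$ communities, with $K$ fixed, and $[K]=\{1,\dots,K\}$. The degree of node $i$ is $d_i$. The error of an estimator is
\[
Err_n(\hat\ell)=n^{-1}\min_\sigma|\{i:\sigma(\hat\ell(i))\ne\ell(i)\}|,
\]
where $\sigma$ ranges over permutations of $[K]$. A prime denotes transposition, without conjugation. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Entropy, mutual information and Kullback--Leibler divergence are $H$, $I$ and $\KL$. The positive constants $c$ and $C$ may change from line to line.

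\subsection{Aggregated data}

Write $x_i=(z_i,w_i)$ and $X=(Z,W)$. The informative part $z_i$ lies in a finite set $\cZ$ of real vectors. The noise part $w_i$ lies in $\{-1,1\}^p$. The optimal error from the aggregated data is
\[
R_n=\inf_{\hat\ell}\E\,Err_n(\hat\ell),
\]
where $\hat\ell$ ranges over all functions of $(X,AX,d_1,\dots,d_n)$. This includes Algorithm 1 of Hu and Wang (2023), with any degree-based weights and any clustering step. Some discreteness is needed for the question to be meaningful: one continuous covariate known to infinite precision has distinct subset sums, and so reveals $A$.

\subsection{A node-wise rule}\label{sec:rule}

Let $G_i$ be a law on $[K]\times\cZ$, and let $\lambda_{iv}(k)\ge0$ be given rates. The \emph{local experiment} at node $i$ draws $(\ell(i),z_i)$ from $G_i$. It then draws independent Poisson variables $N_{iv}$, $v\in\cZ$, with means $\lambda_{iv}(\ell(i))$, and reports
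\[
o_i=\Bigl(z_i,\ \sum\nolimits_vN_{iv},\ \sum\nolimits_vvN_{iv}\Bigr).
\]
Let $R_{\rm loc}$ be the Bayes error for guessing $\ell(i)$ from $o_i$, averaged over $i$.

\begin{algo}\label{alg}
Node-wise classification from aggregated data.
\begin{enumerate}
\item Form $o_i=(z_i,d_i,\sum_jA_{ij}z_j)$, ignoring the noise covariates.
\item Give node $i$ the most probable label given $o_i$ in its local experiment. If $o_i$ has probability zero there, choose any label.
\end{enumerate}
\end{algo}

\section{Theoretical guarantee}

\subsection{Degree-corrected stochastic blockmodel with covariates}

The pairs $(\ell(i),z_i)$ are independent, with arbitrary laws $G_i$. These laws may differ between nodes, so any set of nodes may have mis-specified covariates. Given the pairs, the edges are independent with probabilities
\[
\Omega_{ij}=\theta_i\theta_jP(\ell(i),\ell(j)),\qquad i\ne j,
\]
where $\theta\in[0,1]^n$ and $P\in[0,1]^{K\times K}$ is symmetric. The entries of $W$ are fair signs, independent of each other and of everything else.

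The parameters $\theta,P,G_i$ may depend on $n$ and are known to the estimator. Knowing them can only help, so our lower bounds also apply when they are unknown. Put $d=n\max_i\theta_i^2$. Throughout, $c_0>0$ and $\delta\in(0,1)$ are fixed, and
\begin{equation}\label{eq:ass}
c_0\log n\le d\le n^{o(1)},\qquad |\cZ|\le n^{o(1)}.
\end{equation}

\subsection{Independence of the neighbourhood sums}

The first theorem needs no block structure.

\begin{theorem}[Decoupling]\label{thm:dec}
Assume \eqref{eq:ass}. Fix $z_1,\dots,z_n\in\cZ$, and let $A$ have independent edges with any fixed probabilities $\Omega_{ij}\le d/n$. Let $\cD$ be $\delta$-saturated, and for $i\in\cD$ put
\[
N_{iv}=\sum_{j\in\cD}A_{ij}1\{z_j=v\},\qquad s_i=\sum_{j\in\cD}A_{ij}w_j.
\]
Let $\PP_W$ be the law of $(N,s)$ given $W$. Let $Q$ be the law under which the $N_{iv}$ are independent Poisson variables with the same means and, given $N$, each $s_i$ is a sum of $\sum_vN_{iv}$ fresh independent uniform sign vectors. Then there is $c=c(c_0,\delta)>0$ such that, for large $n$,
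\[
\E\,\KL(\PP_W\|Q)\le n^{1-c}.
\]
\end{theorem}

\begin{remark}
Any nonempty maximiser of $e(B)-(\kappa+\delta d)|B|$ is $\delta$-saturated. So is any set whose nodes all have expected degree at least $2(\kappa+\delta d)$ within it. We use divergence rather than total variation because the true sums satisfy exact identities, such as the symmetry of $W'AW$, which $Q$ ignores.
\end{remark}

\subsection{Statistical lower bound and the optimal error}

Fix a node set $\cD$, and let $A^{\rm out}$ consist of the edges with an endpoint outside $\cD$. Let $\bar e$ be the sum of $\theta_i\theta_j$ over the pairs with an endpoint outside $\cD$. In the local experiment take
\[
\lambda_{iv}(k)=1\{i\in\cD\}\sum_{j\in\cD\setminus\{i\}}\sum_{l\in[K]}\theta_i\theta_jP(k,l)G_j(l,v).
\]

\begin{theorem}[Optimal error]\label{thm:risk}
Assume \eqref{eq:ass}, and let $\cD$ be $\delta$-saturated with probability at least $1-1/n$ over the labels. There is $c=c(c_0,\delta)>0$ such that the following hold for large $n$.
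\begin{enumerate}
\item[(a)] $I(\ell;AW\mid X,AZ,d_1,\dots,d_n,A^{\rm out})\le n^{1-c}$.
\item[(b)] Both $R_n$ and the expected error of Algorithm \ref{alg} differ from $R_{\rm loc}$ by at most $n^{-c}+2\bar e/n$.
\end{enumerate}
\end{theorem}

Part (a) places no restriction on the nodes outside $\cD$. It says that the aggregated noise is worth no more than the edges at those nodes, up to $o(n)$ nats. Part (b) determines the optimal error up to $o(1)$ whenever $\bar e=o(n)$. This covers $\cD=[n]$, and also any number of extremely sparse nodes, for which $n\theta_i\max_j\theta_j\to0$ uniformly.

\begin{remark}
The precision in (b) is additive. It does not locate the exact recovery boundary when the informative covariates already make $R_{\rm loc}$ smaller than $n^{-c}$.
\end{remark}

\subsection{Sharpness of the saturation condition}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:ass}.
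\begin{enumerate}
\item[(a)] If $\kappa\ge\delta d$, then with probability tending to one the aggregated data determine the neighbours of every node of degree at most $\delta d/32$.
\item[(b)] Suppose that, with probability tending to one, $e(B)\le(\kappa-\delta d)|B|$ for all $B\subset[n]$. Then some function of the aggregated data equals $A$ with probability tending to one. Hence $R_n$ is within $o(1)$ of the optimal error given $(A,X)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Connection to the lower bound]\label{rem:star}
Suppose that, with probability at least $1-1/n$, all row sums of $\Omega$ are $(1+o(1))\bar d$, where $\bar d\asymp d$. Put
\[
p^*=\bar d\log n/\log\bar d.
\]
Theorem \ref{thm:risk} applies with $\cD=[n]$ if $\limsup p/p^*<1$. Theorem \ref{thm:sharp}(b) applies if $\liminf p/p^*>1$.

Decoding one row of $A$ by itself is quantitative group testing, whose threshold formula gives $2p^*$ (see Feige and Lellouche, 2020). The factor two is saved because the endpoints of an edge share its cost, as in the rigidity threshold of Peled and Peleg (2024). Our decoders use exhaustive search.
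\end{remark}

\section{Examples}

\subsection{Two communities}

Let the labels be fair signs and $\Omega_{ij}=\bar d\{1+\varepsilon\ell(i)\ell(j)\}/n$, where $0<\varepsilon\le1$ and $c_0\log n\le\bar d\le n^{o(1)}$. Let $z_i=\ell(i)$, except that it is flipped with probability $(1-b)/2$. Suppose that $\limsup p/p^*<1$.

For $0<b<1$, Algorithm \ref{alg} returns the sign of
\[
\alpha z_i+\sum\nolimits_jA_{ij}z_j,\qquad \alpha=\tanh^{-1}(b)/\tanh^{-1}(\varepsilon b).
\]
By Theorem \ref{thm:risk}, this network-adjusted covariate is optimal among all uses of the aggregated data, up to $O(n^{-c})$. If $b$ is fixed and $\varepsilon b\sqrt{\bar d}\to u\in(0,\infty)$, the central limit theorem gives
\[
R_n\to\frac{1+b}2\,\Phi\Bigl(-u-\frac{\tanh^{-1}b}u\Bigr)+\frac{1-b}2\,\Phi\Bigl(-u+\frac{\tanh^{-1}b}u\Bigr),
\]
where $\Phi$ is the standard normal distribution function.

For $b=0$ we obtain $R_n\ge1/2-n^{-c}$, even if no edge joins the two communities. So Hu and Wang's return to the full network for uninformative covariates is unavoidable in this range.

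When $\liminf p/p^*>1$, the same pure-noise covariates allow exact recovery whenever the network does. For $\bar d=a\log n$ and fixed $\varepsilon$, this holds if $a\{1-(1-\varepsilon^2)^{1/2}\}>1$ (Abbe et al., 2016). The error thus jumps from $1/2$ to $0$ at $p^*$. In particular, for a given $p$, making the network denser can destroy recovery.

\subsection{Two scales}

Let the nodes of $\cD$ have expected degree $(1+o(1))\bar d\asymp d$, in the sense of Remark \ref{rem:star}. Let the other nodes have $\theta_i=o(\max_j\theta_j)$ uniformly, and suppose that $p/p^*$ converges to a limit in $(0,1)$. Theorem \ref{thm:sharp}(a) recovers the neighbourhoods of all but $o(n)$ sparse nodes. Theorem \ref{thm:risk}(a) shows that, beyond the edges at sparse nodes, the aggregated noise carries only $o(n)$ nats about the labels. The loss from aggregation therefore falls on the dense communities.

\section*{Supplementary material}
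\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{A general form of Theorem \ref{thm:dec}}

Orient every pair of nodes, and call $b_i=\sum_{j:i\to j}\Omega_{ij}$ the \emph{load} of $i$. Node $i$ reports only the first $p_i$ coordinates of $\sum_jA_{ij}w_j$, denoted $s_i$. Put $\kappa_i=p_i\log d/(2\log n)$. Define $N$, $\PP_W$ and $Q$ as in Theorem \ref{thm:dec}, with $\cD=[n]$.

\begin{theorem}\label{thm:gen}
Assume \eqref{eq:ass}, $\Omega_{ij}\le2d/n$ and $e([n])\ge n$. If $b_i\ge\kappa_i+\delta d$ whenever $p_i>0$, then $\E\,\KL(\PP_W\|Q)\le n^{1-c}$ for large $n$, where $c=c(c_0,\delta)>0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Set $\Omega_{ij}=0$ outside $\cD\times\cD$, and take $p_i=p1\{i\in\cD\}$. Saturation is Hall's condition for dividing each weight $\Omega_{ij}$ between its endpoints so that every node of $\cD$ receives at least $\kappa+\delta d$ (compare Hakimi, 1965). Orient the pairs independently according to these shares. By Hoeffding's inequality, some outcome changes every load by at most $1$.

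Moreover $\delta d|\cD|\le e(\cD)\le d|\cD|^2/(2n)$, so $e(\cD)\ge2\delta^2nd\ge n$. Apply Theorem \ref{thm:gen} with $\delta/2$.
\end{proof}

To prove Theorem \ref{thm:gen}, we write a truncated second moment as an integral over one function $\psi_i$ per node. We then bound the integrand by one of $\exp(n^{1-c})$ products over nodes, and integrate each product.

Write $x\preceq y$ for $x\le n^{o(1)}y$, uniformly in all variables, and set
\[
\gamma=\delta/200,\qquad\beta=n^{-\gamma},\qquad L=2|\cZ|\preceq1.
\]
Since $b_i\le2d$, we may assume $p=\max_ip_i\le4d\log n/\log d$. Thus $p\preceq1$ and $p\log\log d=o(d\log n)$.

For each $i$, divide the nodes $j\ne i$ into $L$ classes, according to $z_j$ and the direction of the pair. An \emph{index} $a$ consists of a node $i(a)$ and one of its classes $J_a$. It is outgoing or incoming according to the class. Let $a(i,j)$ be the index at $i$ whose class contains $j$. Put
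\[
N_a=\sum_{j\in J_a}A_{i(a)j},\qquad\lambda_a=\E N_a,\qquad\tilde\lambda_a=\lambda_a+\beta.
\]
By data processing it suffices to prove the theorem for these finer counts. Let $\tilde Q$ be $Q$ with means $\tilde\lambda_a$. Since $\E\log(\tilde Q/Q)=\sum_a\{\lambda_a\log(\tilde\lambda_a/\lambda_a)-\beta\}\le0$, it suffices to bound $\E\,\KL(\PP_W\|\tilde Q)$.

Write $2m=\sum_aN_a$ and $\omega_a=N_a/(2m)$. Let $\cE$ be the set of attainable count vectors with $2m\ge n$ and $\max_id_i\le Cd$. By Chernoff's inequality, $\PP(N\notin\cE)\le n^{-4}$ for a suitable $C$. On $\cE$ we have $m\preceq n$ and $n\omega_a\preceq1$.

Call $i$ \emph{active} if $p_i>0$ and its out-degree is at least $\kappa_i+\delta d/2$. This depends only on $N$. Put $p_i^\circ=p_i$ for active nodes and $p_i^\circ=0$ otherwise.

\subsection{A transform for neighbourhood sums}

For $t\in[-1,1]^p$ and $\phi\in[0,2\pi)^p$, define $\psi$ on $\{-1,1\}^p$ by
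\[
\psi(x)=\prod_{r:x_r=1}(1+t_r)^{1/2}\prod_{r:x_r=-1}(1-t_r)^{1/2}e^{\mathrm i\phi_r}.
\]
These are products of spin coherent states (Arecchi et al., 1972). Note that $|\psi(x)|^2\le e^{t'x}$. Under the probability measure $\mu_q$, the first $q$ pairs $(t_r,\phi_r)$ are independent and uniform, and the others are zero.

Suppose that $k$ sign vectors sum to $s$ in their first $q$ coordinates. Under $\mu_q$, the product of their $\psi$-values is
\[
\psi^{k,s}=\prod_{r\le q}(1+t_r)^{(k+s_r)/4}(1-t_r)^{(k-s_r)/4}e^{\mathrm i\phi_r(k-s_r)/2}.
\]
Let $Q_k(s)$ be the probability of this sum for independent uniform vectors. By the beta integral, $\chi_{k,s}=(k+1)^qQ_k(s)|\psi^{k,s}|^2$ is a probability density with respect to $\mu_q$. Let $\Xi$ be any set defined through $t$ alone. Orthogonality in $\phi$ gives, for every function $u$,
\begin{equation}\label{eq:parseval}
(k+1)^q\int_\Xi\Bigl|\sum_su(s)\psi^{k,s}\Bigr|^2d\mu_q=\sum_s\frac{|u(s)|^2}{Q_k(s)}\int_\Xi\chi_{k,s}\,d\mu_q.
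\end{equation}

For $f$ on the cube, write $(\psi,f)=\E\psi(x)f(x)$ and $\|f\|^2=\E|f(x)|^2$, with $x$ uniform. In \eqref{eq:parseval}, let $u(s)$ be the expectation of $f(x^1)\cdots f(x^k)$ on the event that the sum is $s$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:moment}
(k+1)^q\int|(\psi,f)|^{2k}d\mu_q\le\|f\|^{2k}.
\end{equation}

Choose a large constant $C_1$, then a larger constant $C_2$, and put $\Lambda=\exp(C_2\log n/\sqrt{\log d})\preceq1$. Define
\[
\Psi=\{\psi:\|t\|^2\le C_1\log n/\log d\},\qquad
\Psi_W=\{\psi\in\Psi:\max_j|\psi(w_j)|\le\Lambda\}.
\]
Let $\nu_i$ be the restriction of $(d_i+1)^{p_i^\circ}\mu_{p_i^\circ}$ to $\Psi_W$. For an inactive node this is a unit mass at $\psi\equiv1$, and we set $\varpi_i=1$. For an active node, set $\varpi_i=\int_{\Psi_W}\chi_{d_i,s_i}\,d\mu_{p_i}$.

\begin{lemma}\label{lem:trunc}
If $N\in\cE$ and $i$ is active, then $\nu_i(\Psi_W)\le n^{\kappa_i+o(d)}$ and $\E\{\log(1/\varpi_i)\mid A\}\preceq n^{-2}$.
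\end{lemma}

\begin{proof}
We have $\int e^{-d\|t\|^2}d\mu_q\le d^{-q/2}$. Markov's inequality gives $\mu_{p_i}(\Psi)\le d^{-p_i/2}n^{o(d)}$. The first claim follows because $d_i\le Cd$.

Given $A$, draw $W$ and then draw $t$ from $\chi_{d_i,s_i}$. The pairs consisting of $t_r$ and column $r$ of $W$ are independent over $r$. Given $W$, the variable $(1+t_r)/2$ is the order statistic of rank $1+(d_i+s_{ir})/2$ among $d_i+1$ uniform variables. Since $d_i\asymp d$, Hoeffding's inequality gives $\PP(|t_r|>u\mid A)\le Ce^{-cdu^2}$. Also $\E(t_r\mid A,W)=s_{ir}/(d_i+2)$, so $\E(t_rw_{jr}\mid A)=A_{ij}/(d_i+2)$.

Chernoff bounds now show that, with probability at least $1-n^{-2}$, we have $\|t\|^2\le C_1\log n/\log d$ and
\[
\max_jt'w_j\le Cp/d+C(p\log n/d)^{1/2}\le2\log\Lambda.
\]
Hence $\E(1-\varpi_i\mid A)\le n^{-2}$.

Finally, $\Psi_W$ contains every $\psi$ with $\max_r|t_r|\le1/n$. This gives $\varpi_i\ge(2^{-d_i}/n)^{p_i}$, and therefore $\log(1/\varpi_i)\preceq1-\varpi_i$.
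\end{proof}

\subsection{From the sample to the population}

We use Maurey's sampling argument (Pisier, 1981) in the following form.

\begin{lemma}\label{lem:net}
Consider a class of complex functions of modulus $\preceq1$. Suppose that the class and its domain can each be reduced to $\exp(n^{o(1)})$ elements, with error at most $n^{-2}$. For $n^{-3/2}\le\tau\preceq1$, every subset of the absolutely convex hull of the class contains a uniform $\tau$-net of logarithmic size $\preceq\tau^{-2}$.
\end{lemma}

\begin{proof}
A member of the hull is a convex combination of $0$ and of the functions in the class multiplied by $\pm2$ or $\pm2\mathrm i$. Average $n^{o(1)}\tau^{-2}$ independent draws from this combination. By Hoeffding's inequality on the reduced domain, some average of reduced functions is uniformly within $\tau/2$. Count the averages. For each one, keep a member of the subset within $\tau/2$ of it, if there is one.
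\end{proof}

In our applications, the reduction is obtained by rounding $(t,\phi)$ to a grid of mesh $4^{-p}n^{-8}$. This changes $\psi$ by at most $n^{-3}$.

For $U\in\mathbb C^{n\times n}$ and an index $a$ at node $i$, put
\[
g_a(U,\psi)=\sqrt n\,\Bigl|\sum_{j\in J_a}\Omega_{ij}^{1/2}U_{ij}\psi(w_j)\Bigr|,\qquad
\|U_a\|^2=\sum_{j\in J_a}|U_{ij}|^2.
\]

\begin{lemma}\label{lem:transfer}
With probability at least $1-n^{-4}$, the matrix $W$ has the following property. For every $U$ and $a$ there is a function $f$ with $\|f\|\le(1+C\beta)(n\lambda_a)^{1/2}\|U_a\|$ such that
\[
g_a(U,\psi)\le|(\psi,f)|+\beta^{-2}\|U_a\|\qquad(\psi\in\Psi_W).
\]
\end{lemma}

The proof combines a restricted isometry bound, in the manner of Rudelson and Vershynin (2008) and Haviv and Regev (2016), with the Hahn--Banach transference argument of Gowers (2010).

\begin{proof}
Clip each $\psi\in\Psi$ radially to modulus at most $\Lambda$. With $q=\sqrt{\log d}$, the squared norm of the change is at most
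\[
\Lambda^{-q}\E|\psi(x)|^{2+q}\le\Lambda^{-q}e^{(2+q)^2\|t\|^2/8}\le n^{-4}.
\]
Let $\mathcal H$ be the absolutely convex hull of the clipped functions. For each level $u=(1+\beta)^k/n\le\Lambda$, $k\ge0$, take a $\beta u$-net of $\mathcal H$. Consider the sets $E=\{x:|h_0(x)|>(1-\beta)u\}$, with $h_0$ in this net. By Lemma \ref{lem:net} and Bernstein's inequality, with probability at least $1-n^{-4}$ all these sets and all indices $a$, with $i=i(a)$, satisfy
\[
\sum_{j\in J_a}\Omega_{ij}1\{w_j\in E\}\le(1+\beta)\lambda_a\PP(x\in E)+n^{-1+o(1)}\beta^{-3}u^{-2}.
\]

Let $h\in\mathcal H$ and $u\le v\le(1+\beta)u$. One of the sets $E$ lies between $\{|h|>v\}$ and $\{|h|>(1-3\beta)v\}$. Integrate against $2v\,dv$ over $[1/n,\Lambda]$. Smaller $v$ contribute at most $\lambda_a/n^2$, so
\[
\sum_{j\in J_a}\Omega_{ij}|h(w_j)|^2\le(1+C\beta)\lambda_a\|h\|^2+n^{-1+o(1)}\beta^{-3}.
\]

Clipping does not change a member of $\Psi_W$ at any $w_j$. Let $\Theta(\psi)$ be the expression whose modulus is $g_a(U,\psi)$. For finitely supported coefficients $c_\psi$ on $\Psi_W$, Cauchy--Schwarz yields
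\[
\Bigl|\sum c_\psi\Theta(\psi)\Bigr|\le\|U_a\|\Bigl\{(1+C\beta)(n\lambda_a)^{1/2}\Bigl\|\sum c_\psi\psi\Bigr\|+\beta^{-2}\sum|c_\psi|\Bigr\}.
\]
By Hahn--Banach, a linear functional dominated by a sum of two seminorms splits into two functionals, one dominated by each. Represent the first by $f$.
\end{proof}

Fix such a $W$ until the last step of the proof. Call $U$ \emph{flat} if each of its rows has norm at most $\beta^{-6}n^{-1/2}$. We claim that, for $N\in\cE$, flat $U$ and an index $a$ at an active node $i$,
\begin{equation}\label{eq:level}
\nu_i\{\psi:g_a(U,\psi)>\beta^{-9}n^{-1/2}\}\le n^{o(d)}.
\end{equation}
Indeed, Lemma \ref{lem:transfer} gives $\|f\|\le n^{1/2}$, and $|(\psi,f)|\ge n^{-1/2}$ on this set. Apply \eqref{eq:moment} with $k=\lceil d/\log d\rceil$. The measure is at most $n^{2k}(C\log d)^p=n^{o(d)}$.

\subsection{Product bounds}

For $\bpsi=(\psi_1,\dots,\psi_n)\in\Psi_W^n$, define a complex symmetric matrix $M$ on the indices by
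\[
M_{a(i,j),a(j,i)}=\Omega_{ij}\psi_i(w_j)\psi_j(w_i),
\]
with all other entries zero. Its entries have modulus $\preceq1/n$, and each row has at most $n$ nonzero entries. Hence $\|M\|_F\preceq1$. The block of $M$ on the outgoing indices is zero. We abbreviate $g_a(U,\psi_{i(a)})$ to $g_a(U)$.

For a vector $h$ on the indices, let $V=V(\bpsi,h)$ have entries $V_{ij}=h_{a(i,j)}\Omega_{ij}^{1/2}\psi_i(w_j)$ and zero diagonal. With $\langle V,U\rangle=\sum V_{ij}U_{ij}$, we have
\begin{equation}\label{eq:V}
h'Mh=\langle V,V'\rangle,\quad g_a(V')=\sqrt n\,|(Mh)_a|,\quad
|\langle V,U\rangle|\le n^{-1/2}\sum_a|h_a|g_a(U).
\end{equation}

Let $\mathcal V$ be the set of all $V(\bpsi,h)'$ with $\bpsi\in\Psi_W^n$ and $\|h\|\le1$. Its members have row norms $\preceq n^{-1/2}$, so they are flat. Define the seminorm $\|U\|_\circ=\sup_{a,\psi\in\Psi_W}g_a(U,\psi)$.

For $U\in\mathcal V$, the function of $(a,\psi)$ inside the modulus in $g_a(U,\psi)$ is a linear combination with coefficients $h_b/\sqrt n$. The function with index $b$, at node $j$, is
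\[
(a,\psi)\mapsto n\Omega_{ij}1\{j\in J_a,\ i\in J_b\}\psi_j(w_i)\psi(w_j),\qquad i=i(a).
\]
These functions have modulus $\preceq1$, and the coefficients have total modulus at most $\sqrt L$. By Lemma \ref{lem:net}, $\mathcal V$ contains $\tau$-nets for $\|\cdot\|_\circ$ of logarithmic size $\preceq\tau^{-2}$. Fix these nets.

\begin{lemma}\label{lem:tests}
There is a set $\cU$ of flat matrices with $\|U\|_F\le1$ and $\log|\cU|\preceq\beta^{-6}$ such that, for all $\bpsi\in\Psi_W^n$ and all $h$,
\[
|h'Mh|\le\max_{U\in\cU}\Bigl(n^{-1/2}\sum_a|h_a|g_a(U)\Bigr)^2+n^{o(1)}\beta^3\|h\|^2.
\]
\end{lemma}

\begin{proof}
Put $\tau=\beta^3$. For each point of the $\tau$-net, let $R$ minimise the Frobenius norm over the closed $\|\cdot\|_\circ$-ball of radius $\tau$ around it. Let $\cU_0$ consist of $0$ and, for $R\ne0$, the matrices $R/\|R\|_F$ and $\bar R'/\|R\|_F$.

Take $V'\in\mathcal V$ in one of these balls. The ball is convex and $R$ is its point of least norm, so $|\langle V,\bar R'\rangle|\ge\|R\|_F^2$. By \eqref{eq:V}, $|\langle V,V'-R\rangle|\preceq\tau$. If $R\ne0$, the pairings of $V$ with the two normalised matrices have product of modulus at least $|\langle V,R\rangle|$. In all cases, therefore,
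\begin{equation}\label{eq:U0}
|\langle V,V'\rangle|\le\max_{U\in\cU_0}|\langle V,U\rangle|^2+n^{o(1)}\tau.
\end{equation}

Obtain $\cU$ from $\cU_0$ by setting to zero the rows of norm above $\tau^{-2}n^{-1/2}$. Each matrix has at most $\tau^4n$ such rows.

By homogeneity, let $\|h\|=1$. Set to zero the entries of $h$ of modulus above $\tau^{-1}n^{-1/2}$. There are at most $\tau^2n$ of them, and the corresponding rows of $M$ have Frobenius norm $\preceq\tau$. So $h'Mh$ changes by $\preceq\tau$. For the truncated $h$, the rows of $V$ have squared norm $\preceq\tau^{-2}/n$, and $\|V\|_F\preceq1$. Passing from $\cU_0$ to $\cU$ thus changes $|\langle V,U\rangle|^2$ by $\preceq\tau$. Now use \eqref{eq:U0} and \eqref{eq:V}.
\end{proof}

For a probability $\pi$ on $\cU$, write $g_a(\pi)^2=\sum_U\pi(U)g_a(U)^2$. An \emph{envelope} is a pair $(\hat\pi,\cL)$. Here $\hat\pi$ is the empirical law of $\lceil\beta^{-29}\rceil$ members of $\cU$, and $\cL$ is a list of at most $n$ members of $\mathcal V$.

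Given an envelope and $N$, put $\Gamma_i=\Psi_W$ for inactive $i$. For active $i$, let $\Gamma_i$ be the set of $\psi\in\Psi_W$ such that $g_a(U,\psi)>\beta^{-9}n^{-1/2}$ for some index $a$ at $i$ and some $U$ in $\cL$ or in the support of $\hat\pi$. Call an index $a$ \emph{rough} if it is outgoing and $\psi_{i(a)}\notin\Gamma_{i(a)}$. Define
\[
g_a^*=\begin{cases}\beta^{-12}n^{-1/2},&a\text{ rough},\\ \{g_a(\hat\pi)^2+2\beta^2\}^{1/2},&\text{otherwise},\end{cases}
\qquad D=\mathrm{diag}\{(n\omega_a)^{1/2}/g_a^*\}.
\]
For a fixed envelope and fixed $N$, the quantity $g_a^*$ depends on $\bpsi$ only through $\psi_{i(a)}$.

\begin{lemma}\label{lem:env}
There is a family $\mathcal F$ of at most $e^{n\beta}$ envelopes with the following property. For every $N\in\cE$ and $\bpsi\in\Psi_W^n$, some member satisfies
\[
\|DMD\|\le1+n^{o(1)}\beta,\qquad\|DMD\|_*\le n\beta.
\]
\end{lemma}

\begin{proof}
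\emph{Choice of $\hat\pi$.} Let $\pi$ maximise $\sum_a\omega_a\log\{g_a(\pi)^2+\beta^2\}$. As for log-optimal portfolios (Bell and Cover, 1980), the first-order condition gives
\[
\sum_a\frac{\omega_ag_a(U)^2}{g_a(\pi)^2+\beta^2}\le1\qquad(U\in\cU).
\]
Let $D^0$ be diagonal with entries $[n\omega_a/\{g_a(\pi)^2+\beta^2\}]^{1/2}\preceq1/\beta$. A complex symmetric matrix $B$ satisfies $\|B\|=\max_{\|h\|=1}|h'Bh|$, by the Takagi factorisation. Apply Lemma \ref{lem:tests} to $D^0h$ and use Cauchy--Schwarz. This gives
\[
\|D^0MD^0\|\le1+n^{o(1)}\beta.
\]

Flatness implies $g_a(U)^2\preceq\beta^{-12}$. By Hoeffding's inequality, some sample of size $\lceil\beta^{-29}\rceil$ from $\pi$ has $|g_a(\hat\pi)^2-g_a(\pi)^2|\le\beta^2$ for all $a$. Then $D_{aa}\le D^0_{aa}$ at every index that is not rough. The logarithm of the number of possible samples is $\preceq\beta^{-35}$.

\emph{Choice of $\cL$.} Put $\sigma=\beta^{-10}n^{-1/2}$, and start with all nodes unmarked. Suppose that the rows of $M$ at unmarked nodes have operator norm above $\sigma$. Take a unit vector $h$ that shows this. Put $U=V(\bpsi,h)'$ and $u_i=\max_{a:i(a)=i}g_a(U)\preceq1$. By \eqref{eq:V}, the sum of $u_i^2$ over unmarked nodes exceeds $n\sigma^2/L$.

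By dyadic decomposition there is a power of two $v$, with $\sigma\preceq v\preceq1$, such that the set $B$ of unmarked nodes with $u_i\ge v$ satisfies $n\sigma^2\preceq|B|v^2$. Append to $\cL$ a point of the $(v/2)$-net within $v/2$ of $U$, and mark $B$. Since $v/2>\beta^{-9}n^{-1/2}$, every $i\in B$ has $\psi_i\in\Gamma_i$.

Naming $v$ and the net point takes $\preceq v^{-2}\preceq|B|\beta^{20}$ bits. The successive sets $B$ are nonempty and disjoint. So the process stops within $n$ steps, and the whole list takes $\preceq n\beta^{20}$ bits. Let $\mathcal F$ consist of all envelopes produced in this way, as $N$ and $\bpsi$ vary. Then $\log|\mathcal F|\le n\beta$.

\emph{The norms.} The block of $M$ on rough indices is zero, because they are outgoing. Rough indices belong to unmarked nodes. Hence the block of $DMD$ between rough and other indices has norm $\preceq\sigma\cdot\beta^{12}n^{1/2}\cdot\beta^{-1}=\beta$. The remaining block has norm at most $\|D^0MD^0\|$. This proves the first bound. For the second, $\|DMD\|_F\preceq\beta^{11}n^{1/2}$, and the matrix has dimension $Ln$.
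\end{proof}

The next lemma is where the load must exceed the capacity.

\begin{lemma}\label{lem:row}
Each envelope determines numbers $\rho_a>0$ with $\sum_a\rho_a\le1+\beta^{1/3}$ such that, for all $N\in\cE$ and all $i$,
\[
\int\prod_{a:i(a)=i}(g_a^*)^{2N_a}d\nu_i\le(1+1/n)\prod_{a:i(a)=i}(n\tilde\lambda_a\rho_a)^{N_a}.
\]
\end{lemma}

\begin{proof}
Take $\rho_a=(1+C\beta)\sum_U\hat\pi(U)\|U_a\|^2+\beta^{1/2}/n$. The bound on the sum holds because $\|U\|_F\le1$. Note also that $n\tilde\lambda_a\rho_a\ge\beta^{3/2}$. We may assume $d_i>0$.

First integrate over $\Gamma_i$, and take norms in $L^{2d_i}(\Gamma_i,\nu_i)$. The constant function $1$ has norm $\preceq1$. For active nodes this follows from \eqref{eq:level}, a union bound and $d_i\ge\delta d/2$. For inactive nodes it is immediate. By Lemma \ref{lem:transfer} and \eqref{eq:moment}, the norm of $g_a(U,\cdot)$ is at most
\[
\{(1+C\beta)(n\lambda_a)^{1/2}+n^{o(1)}\beta^{-2}\}\|U_a\|\le(1+C\beta)(n\tilde\lambda_a)^{1/2}\|U_a\|.
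\]
By Minkowski's inequality, the $L^{d_i}$ norm of $(g_a^*)^2$ is at most $n\tilde\lambda_a\rho_a$. The counts $N_a$ at $i$ sum to $d_i$. H\"older's inequality therefore bounds the integral over $\Gamma_i$ by $\prod(n\tilde\lambda_a\rho_a)^{N_a}$.

Outside $\Gamma_i$, the node is active. Incoming indices have $(g_a^*)^2\le3\beta^2\le n\tilde\lambda_a\rho_a$. Outgoing indices have $(g_a^*)^2\le n^{-1+26\gamma}\,n\tilde\lambda_a\rho_a$. By Lemma \ref{lem:trunc}, this part of the integral is at most the same product multiplied by
\[
n^{\kappa_i+o(d)}\,n^{-(1-26\gamma)(\kappa_i+\delta d/2)}\le n^{52\gamma d-\delta d/2+o(d)}\le1/n.\qedhere
\]
\end{proof}

For a complex symmetric matrix $B$, define $\mathsf H_N(B)$ by
\[
\exp(h'Bh/2)=\sum_N\mathsf H_N(B)\prod_ah_a^{N_a}/N_a!.
\]

\begin{lemma}\label{lem:haf}
If $\|B\|\le b$, $b\ge1$ and $\sum_aN_a=2m>0$, then
\[
|\mathsf H_N(B)|^2\le e^2(2m+1)\,b^{2m}(m+1)^{\|B\|_*}\,(2m)!\prod_a\omega_a^{N_a}.
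\]
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Write $B=O\,\mathrm{diag}(\sigma_k)\,O'$, with $O$ unitary and $0\le\sigma_k\le1$. Put $\xi=O\,\mathrm{diag}(\sigma_k^{1/2})\,\eta$, where $\eta$ is a real standard Gaussian vector. Then $\mathsf H_N(B)=\E\prod\xi_a^{N_a}$. The weighted arithmetic--geometric mean inequality gives $\prod|\xi_a|^{N_a}\le\|\xi\|^{2m}\prod\omega_a^{N_a/2}$.

With $u=m/(m+1)$,
\[
\E\|\xi\|^{2m}\le m!\,(2/u)^m\,\E e^{u\|\xi\|^2/2}\le e\,2^mm!\prod_k(1-u\sigma_k)^{-1/2}.
\]
To finish, use $1-u\sigma_k\ge(1-u)^{\sigma_k}$ and $(2^mm!)^2\le(2m+1)(2m)!$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

Let $s^\circ$ consist of the sums at active nodes, and put $\varpi=\prod_i\varpi_i$. Let $\PP^*_W$ be the law obtained when the $A_{ij}$, $i<j$, are independent Poisson variables with means $\Omega_{ij}$. For a simple graph, the Bernoulli probability is at most $\exp(\sum_{i<j}A_{ij}\Omega_{ij})$ times the Poisson probability. So $\PP_W\le e^{Cd^2}\PP_W^*$ on $\cE$.

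In the Poisson model, given $W$,
\[
\E\prod_ah_a^{N_a}\prod_{i\ne j}\psi_i(w_j)^{A_{ij}}=\exp\Bigl(\frac12h'Mh-\frac12\sum_a\lambda_a\Bigr).
\]
Extract the coefficient of $\prod h_a^{N_a}$ and apply \eqref{eq:parseval} at every node. This gives
\[
\sum_{s^\circ}\frac{\PP^*_W(N,s^\circ)^2\,\varpi}{\tilde Q(N,s^\circ)}
=\frac{e^{Ln\beta}}{\prod_aN_a!\,\tilde\lambda_a^{N_a}}\int|\mathsf H_N(M)|^2\prod_id\nu_i(\psi_i).
\]
We have $\mathsf H_N(DMD)=\mathsf H_N(M)\prod D_{aa}^{N_a}$. For $N\in\cE$, Lemmas \ref{lem:env} and \ref{lem:haf} therefore imply
\[
|\mathsf H_N(M)|^2\le\exp(n^{1+o(1)}\beta)\,(2m)!\sum_{\mathcal F}\prod_a\{(g_a^*)^2/n\}^{N_a}.
\]

Integrate using Lemma \ref{lem:row}. Neither $\mathcal F$ nor the $\rho_a$ depend on $N$. For each envelope and each $m\preceq n$,
\[
\sum_{N:\sum N_a=2m}(2m)!\prod_a\frac{\rho_a^{N_a}}{N_a!}\le(1+\beta^{1/3})^{2m}.
\]
Summing over envelopes and over $m$, we conclude that
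\begin{equation}\label{eq:second}
\sum_{N\in\cE}\sum_{s^\circ}\frac{\PP_W(N,s^\circ)^2\,\varpi}{\tilde Q(N,s^\circ)}\le\exp(n^{1-\gamma/4})
\end{equation}
for every $W$ satisfying Lemma \ref{lem:transfer}.

It remains to remove the truncations. By the chain rule,
\[
\E\,\KL(\PP_W\|\tilde Q)\le\E\log\frac{\PP_W(N,s^\circ)}{\tilde Q(N,s^\circ)}+\E\sum_{i\text{ inactive}}p_id_i\log2.
\]
A node with $p_i>0$ is inactive with probability at most $e^{-\delta^2d/16}$. By Cauchy--Schwarz and \eqref{eq:ass}, the last term is at most $n^{1-c}$.

The logarithm in the first term never exceeds $n^3$. So the event that $N\notin\cE$, or that $W$ fails Lemma \ref{lem:transfer}, contributes at most $o(1)$. On the complement, write the logarithm as $\log(\PP_W\varpi/\tilde Q)+\log(1/\varpi)$. By Jensen's inequality and \eqref{eq:second}, the first part contributes at most $\log\{1+\exp(n^{1-\gamma/4})\}$. By Lemma \ref{lem:trunc}, the second contributes $o(1)$. \qed

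\subsection{Proof of Theorem \ref{thm:risk}}

Generate $A^{\rm out}$ in two stages. First draw a graph $A^{\max}$ on the pairs with an endpoint outside $\cD$, with probabilities $\theta_i\theta_j$. Then keep each edge with probability $P(\ell(i),\ell(j))$. The set $T$ of endpoints of $A^{\max}$ is independent of the labels, and $\E|T|\le2\bar e$.

Let $\PP$ be the joint law of $(\ell,X,A^{\max},A^{\rm out},N,s)$, with $(N,s)$ as in Theorem \ref{thm:dec}. Define $\QQ$ by keeping the law of the first four components. The $N_{iv}$ are then independent Poisson variables with means $\lambda_{iv}(\ell(i))$, and $s$ is drawn given $N$ as under $Q$.

Apply Theorem \ref{thm:dec} conditionally on $(\ell,Z)$. When saturation fails, the conditional divergence is still $\preceq n$, by the bound $\E(-\log\tilde Q)\preceq n$. This event has probability at most $1/n$, so its contribution is negligible.

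Theorem \ref{thm:dec} uses the means $\hat\lambda_{iv}=\sum_{j\in\cD}\Omega_{ij}1\{z_j=v\}$. Given $\ell(i)$, this is a sum of independent terms in $[0,d/n]$ with total mean $\lambda_{iv}=\lambda_{iv}(\ell(i))$. Replacing $\hat\lambda$ by $\lambda$ therefore adds at most
\[
\sum_{i,v}\E\{(\hat\lambda_{iv}-\lambda_{iv})^2/\lambda_{iv}\}\le d|\cZ|
\]
to the divergence. Hence $\KL(\PP\|\QQ)\le n^{1-c}$.

For (a), the conditioning variables determine the degrees within $\cD$. Given those variables, $AW$ and $s$ determine each other. Under $\QQ$, the conditional law of $s$ depends only on these degrees. By convexity and the chain rule, the conditional mutual information is at most $\KL(\PP\|\QQ)$.

For (b), let $o_i$ be formed from $z_i$ and $N$ as in Section \ref{sec:rule}, with zero counts outside $\cD$. Any estimator is a function of $(o_i)_{i\le n}$, $W$, $s$ and $A^{\rm out}$. Extend it arbitrarily to inputs that are impossible under $\PP$.

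Under $\QQ$, condition on these variables, on $A^{\max}$ and on the labels in $T$. The labels outside $T$ are then independent, with their local posterior laws. Let $r_i$ be the local Bayes error given $o_i$. For each permutation of the labels, the errors outside $T$ are conditionally independent with probabilities at least $r_i$. The $r_i$ are themselves independent, and their sum has mean $nR_{\rm loc}$. Two applications of Hoeffding's inequality give
\[
\QQ\{Err_n+|T|/n<R_{\rm loc}-2u\}\le(K!+1)e^{-2nu^2}.
\]

Take $u=n^{-c/3}$ and use the inequality
\[
\PP(E)\le\{\KL(\PP\|\QQ)+\log2\}/\log\{1/\QQ(E)\}.
\]
The event above has $\PP$-probability $O(n^{-c/3})$. This proves the lower bound.

Under $\QQ$, the local rules applied to the $o_i$ make independent errors, with total mean $nR_{\rm loc}$. The same two inequalities bound their expected error under $\PP$ by $R_{\rm loc}+O(n^{-c/3})$. Algorithm \ref{alg} agrees with these rules outside $T$. Decreasing $c$ completes the proof. \qed

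\subsection{Proof of Theorem \ref{thm:sharp}}

Split $W$ into three groups of columns. Let $W_2$ and $W_3$ each have capacity $\delta d/4+o(1)$, and let $W_1$ contain the rest. Put $k_0=\lfloor\delta d/16\rfloor$. If $u\in\{0,\pm1\}^n$ has $k\ge2$ nonzero entries, then
\begin{equation}\label{eq:collide}
\PP(u'W_2=0)\le n^{-(\delta d/4+o(1))\log k/\log d},
\end{equation}
because a sum of $k$ fair signs has no atom above $k^{-1/2}$. For $k=1$ the probability is zero. For $k\le k_0$ the bound is at most $n^{-3k}$, and there are at most $(2n)^k$ such vectors. So, with probability tending to one,
\begin{equation}\label{eq:dist}
u'W_2\ne0\quad\text{for all }u\in\{0,\pm1\}^n\text{ with between $1$ and $k_0$ nonzero entries}.
\end{equation}
This proves (a).

For (b), call a graph \emph{compatible} if it has the same degrees as $A$ and the same product with $W_2$. Suppose that a compatible graph differs from $A$ in a nonempty set $B$ of rows. By \eqref{eq:dist} and symmetry, each node of $B$ has more than $k_0/2$ neighbours in $B$ in the graph $A$. The probability that some set of size $b$ has this property is at most
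\[
\bigl[(en/b)\{2ebd/(nk_0)\}^{k_0/4}\bigr]^b.
\]
The sum over $b\le c_1n$ tends to zero for a small $c_1>0$. Hence, with probability tending to one, every compatible graph other than $A$ differs from it in more than $c_1n$ rows. We may also assume that all degrees are at most $Cd$.

Steps 1 and 2 build a decoder for a known $\Omega$ satisfying the hypothesis. Step 3 removes this knowledge.

\emph{Step 1: a list of $n^{1+o(1)}$ pairs containing all but $o(nd)$ edges.} The argument is of the area-theorem type used in coding (Kudekar et al., 2017). Put $\bar m=e([n])$. If $\bar m=o(nd)$, the empty list works. Passing to subsequences, assume $\bar m\ge cnd$.

Let $e_1,e_2,\dots$ be independent extra edges with law $\Omega_{ij}/\bar m$, viewed as adjacency matrices. Define
\[
S_k=(A+e_1+\dots+e_k)W_1,\qquad F(k)=H(S_k\mid W_1).
\]
The increment $F(k)-F(k-1)$ equals $I(e_1;S_k\mid W_1)$, which is nonincreasing in $k$ by data processing. Also $F(0)\le H(A)\le\bar m\log n$.

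Put $\zeta=\delta/4$. Add a Poisson number of extra edges, with mean $\zeta\bar m$, and merge repeated edges. The result $A^+$ has independent edges with probabilities $1-(1-\Omega_{ij})e^{-\zeta\Omega_{ij}}$. By Hall's theorem and random rounding, there is an orientation whose loads for $\Omega$ are at most $\kappa-\delta d+1$. Its loads $b_i^+$ for $A^+$ are below the capacity of $W_1$, and they sum to $(1+\zeta-o(1))\bar m$.

Fix $\delta'>0$, and let $p_i$ be the largest integer with $\kappa_i\le(b_i^+-\delta'd)_+$. Apply Theorem \ref{thm:gen} to $A^+$, with $|\cZ|=1$. We have $H(N,s\mid W_1)=-\E\log Q-\E\,\KL$, and $H(N)\le n\log n$. Each reported coordinate contributes at least $(1/2-o(1))\log d$ to $-\E\log Q$. Letting $\delta'\to0$ gives
\[
H(A^+W_1\mid W_1)\ge(1+\zeta-o(1))\bar m\log n.
\]

Take $k=\lfloor\zeta\bar m\rfloor$. The graphs $A^+$ and $A+e_1+\dots+e_k$ differ in $O(\bar m^{1/2}+d^2)$ edges on average, so their difference has entropy $O(n\log n)$. The same lower bound therefore holds for $F(k)$. Concavity gives $F(1)-F(0)\ge(1-o(1))\log n$. Consequently
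\[
H(e_1\mid S_1,W_1)\le(1+o(1))\log n.
\]

For a simple graph $G$ containing $e$, we have $\PP(A+e_1=G,e_1=e)=\PP(A=G)(1-\Omega_e)/\bar m$. So $(A+e_1,e_1)$ is within total variation $o(1)$ of $A$ together with a uniformly chosen edge of $A$.

Let $\pi$ be the posterior law of $e_1$ given $(S_1,W_1)$, and fix $\epsilon>0$. At most $n^{1-\epsilon}$ pairs have $\pi\ge n^{-1+\epsilon}$. They contain a uniform edge of the graph, and hence $e_1$, with probability $o(1)$. Thus $-\log\pi(e_1)/\log n$ is nonnegative, is at least $1-o(1)$ in probability, and has mean at most $1+o(1)$. It therefore converges to $1$ in probability.

For a slowly vanishing $\epsilon_n$, the list $\{e:\pi(e)\ge n^{-1-\epsilon_n}\}$ contains $e_1$ with probability $1-o(1)$. Compute this list from $AW_1$ in place of $S_1$. By the total variation bound, it has the required property with probability tending to one.

\emph{Step 2: recovery for known $\Omega$.} All but $o(n)$ nodes have $n^{o(1)}$ listed partners and $o(d)$ unlisted neighbours. The neighbourhood of such a node lies in a known family of $n^{o(d)}$ sets, which is independent of $W_2$. By \eqref{eq:collide} and \eqref{eq:dist}, the sums $AW_2$ identify all but $o(n)$ of these neighbourhoods, with probability tending to one.

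Output a compatible graph that agrees with the decoded rows as often as possible. It differs from $A$ in $o(n)$ rows, and so it equals $A$.

\emph{Step 3: unknown labels.} Run this decoder for each label vector whose $\Omega$ satisfies the hypothesis. We obtain at most $K^n$ compatible graphs, chosen independently of $W_3$. With probability tending to one, $A$ is among them.

For any other candidate $\hat A$, the matrix $A-\hat A$ has at least $c_1n$ nonzero rows and at most $Cd$ nonzero entries in each column. Its rank is therefore at least $cn/d$. A uniform sign vector lies in a subspace of codimension $r$ with probability at most $2^{-r}$ (Odlyzko, 1988). Since $W_3$ has at least $cd\log n/\log d$ columns,
\[
\PP(\hat AW_3=AW_3\mid A,\hat A)\le\exp(-cn\log n/\log d)=o(K^{-n}).
\]
So $AW_3$ singles out $A$ among the candidates. \qed

\end{document}
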